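# A CRITICAL CONDITION NUMBER FOR STOCHASTIC APPROXIMATION UNDER SMOOTHNESS ALONG LINES THROUGH THE MINIMUM

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Fabian (1967) located the minimum point $\theta$ of a function $f$ on $\mathbb R^k$ with mean square error $O(n^{-s/(s+1)})$ after $n$ observations, $s$ being even. He assumed the derivatives of order $s+1$ along the coordinates to be bounded in a neighborhood of $\theta$. We determine when it is enough to assume this on the $k$ coordinate lines through $\theta$ alone.

Let $f$ be $K_0$-strongly convex with a $K_1$-Lipschitz gradient, $K_0<K_1$, and let the errors be normal. For $k=2$ the minimax error keeps the order $n^{-s/(s+1)}$. For $k\ge3$ it does so if and only if
$$K_1/K_0<(\sqrt k+\sqrt2)/(\sqrt k-\sqrt2),$$
and then Fabian's recursion with a suitable design attains it. Otherwise the order is $n^{-1/2}$, as if no higher smoothness were assumed. Theorem 5.3 gives the order uniformly through this transition.

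Theorem 5.1 finds the critical ratio for any finite family of at least two lines. Strictly above it, every procedure is slow for some fixed function which is a known parabola on each line. Under Fabian's weaker, non-convex condition on the gradient, the critical ratio for the coordinate lines is $\sqrt{k/(k-1)}$ (Theorem 5.5). These two theorems do not treat the case of equality. The threshold comes from the inequality of Lemma 3.2, and Lemmas 4.5 and 4.6 show that no procedure can pass it.

**2. Introduction.** For strongly convex functions with a Lipschitz gradient, the best order of the mean square error is $n^{-1/2}$ (see Dupač (1957), Shamir (2013)). Burkholder (1956) obtained a higher speed for the Kiefer-Wolfowitz (KW) procedure when $f$ is nearly even about $\theta$. Fabian (1967) replaced evenness by smoothness, combining differences of several lengths. His exponent is optimal, by the results of Chen (1988) and of Polyak and Tsybakov (1990). Recent work concerns the dependence on the dimension (Akhavan et al. (2024), Zhang et al. (2026), Loginov et al. (2026)). In these minimax results the higher smoothness is imposed on a full neighborhood of $\theta$, and the exponent does not depend on the condition number $K_1/K_0$.

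Fabian's theorem is unusual in requiring no mixed derivatives of high order. Indeed the bias of his differences at $\theta$ depends only on $k$ functions of one variable, $t\mapsto f(\theta+te_i)$. This suggests assuming smoothness of these functions only. The improvement is valid for each strongly convex $f$ whose Hessian is bounded and is continuous at $\theta$ (Remark 5.4). If the gradient is merely Lipschitz, the minimax *exponent* turns out to jump at a finite condition number when $k\ge3$. I know of no earlier result of this kind for the problem.

The obstacle is simple to describe. A quadratic which is constant in a direction $w$ has a whole line of minima. Yet its values and gradients on a few concurrent lines may be those of a strongly convex function. The lines can then be moved along $w$ with very little change in the function. The construction uses the interpolation criterion of Wells (1973) and Le Gruyer (2009), known in optimization through Taylor, Hendrickx and Glineur (2017).

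Throughout, $k\ge2$, $s$ is an even positive integer, and $L,\sigma$ are positive. The function $f$ has a continuous gradient $D$ and its minimum at $\theta$. By $V$ we denote a finite set of at least two unit vectors, no two of them parallel. We write $V_0=\{e_1,\dots,e_k\}$ and $\mathbf 1=\sum e_i$. The functions $f_v(t)=f(\theta+tv)$, $v\in V$, are the *sections* of $f$. The only assumption of higher smoothness is
$$\|\theta\|\le1,\qquad |f_v^{(s+1)}(t)|\le L\quad\text{for } |t|\le1,\ v\in V. \tag{2.1}$$

For $0<q<1$, the class $\mathcal F(V,q)$ consists of the functions satisfying (2.1) and
$$\|D(x)-D(y)-(x-y)\|\le q\|x-y\|\quad\text{for all }x,y. \tag{2.2}$$
This says that $f$ is $(1-q)$-strongly convex with a $(1+q)$-Lipschitz gradient. Multiplying $f$, $L$ and $\sigma$ by a constant reduces general $K_0<K_1$ to this case, with $q=(K_1-K_0)/(K_1+K_0)$.

For $0<K_0<K_1$, the class $\mathcal G(K_0,K_1)$ is defined by (2.1) with $V=V_0$ and by Fabian's condition (5.1.1):
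$$K_0\|x-\theta\|^2\le(x-\theta)\cdot D(x),\qquad\|D(x)\|\le K_1\|x-\theta\|. \tag{2.3}$$
If $f$ is scaled so that $K_1^2=K_0$, expanding a square gives
$$\|D(x)-(x-\theta)\|\le q\|x-\theta\| \tag{2.4}$$
with $q^2=1-K_0^2/K_1^2$. Of course (2.2) also implies (2.4).

A *procedure* observes values of $f$ with errors, at points chosen sequentially and possibly at random. Its estimate after $n$ observations has distance $\delta_n$ from $\theta$. The errors are independent $N(0,\sigma^2)$, although the upper bounds use only that their conditional means vanish and their conditional variances are at most $\sigma^2$. For a given class, $R_n$ is the infimum over procedures of $\sup_fE\delta_n^2$.

For any vector $v$ and $c>0$ put
$$d_v(x,c)=[f(x+cv)-f(x-cv)]/(2c),$$
and let $d(x,c)$ have the components $d_{e_i}(x,c)$. The letters $C,\kappa$ denote positive constants, independent of $f$ and $n$, which may change from line to line.

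**3. The differences at and away from $\theta$.** The weights below are Fabian's. What matters here is that their total variation can be made nearly one.

LEMMA 3.1. *Let $m=s/2$, $0<u_1\le1/m$, $u_j=j/m$ for $2\le j\le m$, and $p_j=\prod_{l\ne j}u_l^2/(u_l^2-u_j^2)$. Under (2.1), for $v\in V$ and $0<c\le1$,*
$$\sum p_j=1,\qquad\sum|p_j|\le1+Cu_1^2,\qquad\Big|\sum p_jd_v(\theta,cu_j)\Big|\le Cu_1^2c^s, \tag{3.1.1}$$
*where $C$ depends only on $s$ and $L$.*

PROOF. By Lagrange's formula, $\sum p_jP(u_j^2)=P(0)$ for polynomials $P$ of degree less than $m$. For $j\ge2$ we have $|p_j|\le Cu_1^2$. This gives the first two relations. By Taylor's formula, $d_v(\theta,c)$ differs by at most $Lc^s$ from such a polynomial in $c^2$, with constant term $f_v'(0)=0$. Finally $\sum|p_j|u_j^s\le Cu_1^2$.

LEMMA 3.2. *Let (2.2) hold, fix $x$ and $c$, and put $b_v=d_v(x,c)-d_v(\theta,c)-v\cdot(x-\theta)$. Then for all vectors $v,w$*
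$$|b_v+b_w|\le q\|v+w\|\,\|x-\theta\|. \tag{3.2.1}$$
*If $k\ge3$, then*
$$\|d(x,c)-d(\theta,c)-(x-\theta)\|\le q\sqrt{k/2}\,\|x-\theta\|. \tag{3.2.2}$$

PROOF. Put $g(y)=f(y)-\frac12\|y\|^2$ and $h(z)=g(x+z)-g(\theta+z)$. By (2.2), $h$ has Lipschitz constant $\ell=q\|x-\theta\|$. Now (3.2.1) follows from
$$2c(b_v+b_w)=[h(cv)-h(-cw)]+[h(cw)-h(-cv)].$$

In particular the numbers $\beta_i=|b_{e_i}|$ satisfy $\beta_i\le\ell$ and $\beta_i+\beta_j\le\sqrt2\,\ell$ for $i\ne j$. Let $\beta$ be the largest of them. If $\beta\le\ell/\sqrt2$, then (3.2.2) holds. Otherwise
$$\sum\beta_i^2\le\beta^2+(k-1)(\sqrt2\,\ell-\beta)^2.$$
The right side is convex in $\beta$. It equals $k\ell^2/2$ at $\beta=\ell/\sqrt2$, and it is at most $[1+(k-1)/4]\ell^2\le k\ell^2/2$ at $\beta=\ell$.

LEMMA 3.3. *Let (2.4) hold with $q<1$, and let (2.1) hold for $V_0$. Then for all $x$ and $0<c\le1$*
$$\|d(x,c)-d(\theta,c)-(x-\theta)\|\le\sqrt k\,(q+Cc)\|x-\theta\|. \tag{3.3.1}$$

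PROOF. Translate so that $\theta=0$, fix $i$, and put $g(y)=f(y)-\frac12\|y\|^2$. Thus $\|\nabla g(y)\|\le q\|y\|$. Let $\omega$ be the odd part of the $i$th section. On $[-1,1]$ we have $|\omega|\le1$ and $|\omega^{(s+1)}|\le L$, so its Taylor coefficients at $0$ up to order $s$ are bounded. Since $\omega$ is odd and $\omega'(0)=0$, it follows that $|\omega'(t)|\le Ct^2$.

By continuity we may suppose that $x$ is off the $i$th axis. Identify the half-plane bounded by this axis and containing $x$ with the upper half of the complex plane, $x$ becoming $z$. For $-1\le\lambda\le1$ let $\zeta(\lambda)$ be a square root of $z^2+c^2+2\lambda cz$ in the closed upper half-plane. This path leads from $z-c$ to $z+c$.

The number $\zeta^2$ is real for at most one $\lambda$, and then it equals $c^2-|z|^2$. Put $t=\max(c^2-|z|^2,0)^{1/2}$. The path is continuous, except for one jump from $-t$ to $t$ when $|z|<c$. On its continuous parts $|dg|\le q|\zeta|\,|d\zeta|=qc|z|\,d\lambda$. Therefore
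$$|g(z+c)-g(z-c)-2\omega(t)|\le2qc|z|.$$
Also $|\omega(c)-\omega(t)|\le Cc^2(c-t)\le Cc^2|z|$, and $d_{e_i}(0,c)=\omega(c)/c$. Hence each component of the vector in (3.3.1) is at most $(q+Cc)\|x\|$ in modulus.

**4. Procedures and examples.** The first lemma is the usual estimate for the KW recursion, with its dependence on the strength of the drift made explicit.

LEMMA 4.1. *Let $\|\theta\|\le1$, $p\ge1$, $0<\gamma\le1$ and $\nu\ge1/\gamma$. Put $X_1=0$ and*
$$X_{j+1}=X_j-a_jY_j,\qquad a_j=\frac1{\gamma(j+\nu)},\qquad c_j=c_0\Big(\frac{\nu}{j+\nu}\Big)^{1/(2p+2)}. \tag{4.1.1}$$
*Suppose that the conditional mean $M_j$ of $Y_j$, given the past, satisfies*
$$\|M_j-(X_j-\theta)\|\le(1-\gamma)\|X_j-\theta\|+B\gamma c_j^p,\qquad E\|Y_j-M_j\|^2\le B\gamma^2\nu c_j^{-2}. \tag{4.1.2}$$
*Then $E\|X_{j+1}-\theta\|^2\le C(\nu/j)^{p/(p+1)}$, where $C$ depends only on $B,c_0,p$.*

PROOF. Put $\alpha=1/(j+\nu)$. Since $a_j\le1$,
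$$\|X_j-\theta-a_jM_j\|\le(1-\alpha)\|X_j-\theta\|+\alpha Bc_j^p. \tag{4.1.3}$$
Square this, use convexity, and add the variance. For $b_j=E\|X_j-\theta\|^2$ we obtain
$$(j+\nu)b_{j+1}\le(j-1+\nu)b_j+C[\nu/(j+\nu)]^{p/(p+1)}.$$
Summation, with $b_1\le1$, completes the proof.

For general $V$ we use a search instead, which needs only a measure of the distance from $\theta$.

LEMMA 4.2. *Let $N(x,c)$ be the largest modulus among finitely many fixed linear combinations of quotients $d_v(x,c)$. Suppose that $\|\theta\|\le1$, $\gamma>0$, $p\ge1$ and, for all $x$ and $0<c\le c_0$,*
$$\gamma\|x-\theta\|-Bc^p\le N(x,c)\le B\|x-\theta\|+Bc^p. \tag{4.2.1}$$
*Then one procedure has $E\delta_n^2\le Cn^{-p/(p+1)}$ for all such $f$.*

PROOF. Fix a finite $\epsilon$-net of the unit ball, with $\epsilon=\gamma^2/(2B^2)$, and start at $0$. At stage $j$ take $c=c_02^{-j/(2p+2)}$, and estimate $N$ by replacing each value of $f$ by a mean of $2^j$ observations. At the current point $X$ compute $r=\hat N(X)/\gamma$. Then move to that point $X+ry$, with $y$ in the net, at which $\hat N$ is least.

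Let $Z$ be $Bc^p$ plus the largest estimation error of this stage, so that $EZ^2\le C2^{-jp/(p+1)}$. With $\delta=\|X-\theta\|$ we have
$$\delta-Z/\gamma\le r\le(B\delta+Z)/\gamma.$$
Some candidate is therefore within $\epsilon r+Z/\gamma$ of $\theta$. The new distance $\delta^+$ satisfies $\gamma\delta^+\le B(\epsilon r+Z/\gamma)+2Z$, whence $\delta^+\le\delta/2+CZ$. By Minkowski's inequality the mean square error after $j$ stages is at most $C2^{-jp/(p+1)}$. These stages use at most $C2^j$ observations.

COROLLARY 4.3. *For every class $\mathcal F(V,q)$ or $\mathcal G(K_0,K_1)$, $R_n\le Cn^{-1/2}$.*

PROOF. For unit $v$, (2.4) gives $|d_v(x,c)-v\cdot(x-\theta)|\le q(\|x-\theta\|+c)$. So the maximum of $|d_v|$ over a sufficiently fine net of the unit sphere satisfies (4.2.1) with $p=1$.

The next lemma is standard. Its second part is the lower bound of Chen and of Polyak and Tsybakov.

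LEMMA 4.4. (i) *If two functions differ nowhere by more than $\sigma n^{-1/2}$ and their minimum points are at distance $\Delta$, then for every procedure the two probabilities of $\{\delta_n\ge\Delta/2\}$ have sum at least $\frac12$.*

(ii) *For every class $\mathcal F(V,q)$ or $\mathcal G(K_0,K_1)$, $R_n\ge\kappa n^{-s/(s+1)}$.*

PROOF. By the chain rule, the Kullback divergence between the two laws of the first $n$ steps is at most $\frac12$. By Pinsker's inequality their total variation distance is at most $\frac12$, which gives (i).

For (ii) take $\frac12\|x\|^2\pm bc^{s+1}\sin(x^{(1)}/c)$ with $c=n^{-1/(2s+2)}$ and a small fixed $b>0$. In the case of $\mathcal G$, multiply by $(K_0+K_1)/2$. Both functions belong to the class, their minimum points are at least $bc^s$ apart, and (i) applies.

A *jet* is a triple $J=(x,F,G)$ consisting of a point, a value and a gradient. For two jets $J$ and $\tilde J=(\tilde x,\tilde F,\tilde G)$ put
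$$T=\tilde F-F-\tfrac12(G+\tilde G)\cdot(\tilde x-x),\qquad S=q^2\|\tilde x-x\|^2-\|\tilde G-G-(\tilde x-x)\|^2,$$
$$\Psi(J,\tilde J)=S/(4q)-|T|.$$
The quantity $\Psi$ is symmetric, and it is unchanged when both points are translated together. For a single $\tau$, the following lemma is the interpolation theorem cited in Section 2. The proof adds a parameter to the envelope construction of Azagra, Le Gruyer and Mudarra (2018).

LEMMA 4.5. *For each $\tau$ in a metric space let $\mathcal J_\tau$ be a non-empty set of jets. Suppose that for all $\tau,\tau'$*
$$\Psi(J,\tilde J)\ge-\operatorname{dist}(\tau,\tau')\qquad(J\in\mathcal J_\tau,\ \tilde J\in\mathcal J_{\tau'}). \tag{4.5.1}$$
*Then there are functions $f_\tau$ satisfying (2.2), having the values and gradients prescribed by $\mathcal J_\tau$, and such that $|f_\tau-f_{\tau'}|\le\operatorname{dist}(\tau,\tau')$ on $\mathbb R^k$.*

PROOF. Put $P_J^\pm(y)=F+G\cdot(y-x)+\frac12(1\pm q)\|y-x\|^2$. Completing the square shows that $\min(P^+_{\tilde J}-P^-_J)=T+S/(4q)$. Hence
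$$U_\tau=\inf\{P^+_{\tilde J}+\operatorname{dist}(\tau,\tau'):\ \tau'\text{ arbitrary},\ \tilde J\in\mathcal J_{\tau'}\}$$
satisfies $P_J^-\le U_\tau\le P_J^+$ for $J\in\mathcal J_\tau$. By the triangle inequality, $|U_\tau-U_{\tau'}|\le\operatorname{dist}(\tau,\tau')$.

Let $W_\tau(y)=U_\tau(y)-\frac12(1-q)\|y\|^2$, and let $f_\tau$ be the convex envelope of $W_\tau$ plus $\frac12(1-q)\|y\|^2$. Since $P_J^-(y)-\frac12(1-q)\|y\|^2$ is affine, both properties of $U_\tau$ pass to $f_\tau$. The first gives the prescribed values and gradients.

The function $W_\tau(y)-q\|y\|^2$ is an infimum of affine functions, so
$$W_\tau(y+z)+W_\tau(y-z)-2W_\tau(y)\le2q\|z\|^2.$$
The envelope inherits this inequality, as is seen by translating all points of a convex combination by $\pm z$. Thus the second differences of the continuous function $f_\tau(y)-\frac12\|y\|^2$ are at most $q\|z\|^2$ in modulus. Its mollifications have Hessians of norm at most $q$, and (2.2) follows in the limit.

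LEMMA 4.6. *Let $k\ge3$ and $q=(1-\eta)\sqrt{2/k}$. There are positive $\eta_0,\Delta_0,C$, depending only on $k,s,L$, with the following property. For $0\le\eta\le\eta_0$ and $0<\Delta\le\Delta_0$, the class $\mathcal F(V_0,q)$ contains two functions, with minima at $0$ and $\Delta\mathbf 1$, which differ nowhere by more than*
$$C(\Delta^2+\eta^{3/2}\Delta^{1+1/s}). \tag{4.6.1}$$

PROOF. Let $\chi(t)=\frac12(t-\arctan t)$ and $h=(\Delta\sup|\chi^{(s+1)}|/L)^{1/s}$. Let $\rho=A(\Delta+\eta^{3/2}h)$, where $A\ge1$ will be a large constant. Until it is fixed, the other constants do not depend on it. Define the odd functions
$$\varphi(t)=h\chi(t/h)+\tfrac12\min(|t|,\rho)\operatorname{sign}t,\qquad\psi(t)=(1-k^{-1})\Delta h\chi(t/h).$$
Then $0\le\varphi'\le1$ almost everywhere, and
$$\psi(0)=\psi'(0)=0,\qquad|\psi'|\le\Delta,\qquad|\psi''|\le\Delta/h,\qquad|\psi^{(s+1)}|\le L.$$
Moreover, for $t\ne0$,
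$$\varphi(t)/t\ge\tfrac12\min(1,A\Delta/|t|),\qquad\varphi(t)/t\ge\kappa\min(1,A^{2/3}\eta). \tag{4.6.2}$$
The second bound holds because $\chi(t)/t\ge\kappa\min(1,t^2)$, and one of $\rho/|t|$ and $t^2/h^2$ is at least $(\rho/h)^{2/3}\ge A^{2/3}\eta$.

For $x=te_i$ set
$$F_x=\tfrac12(1-k^{-1})t^2,\qquad G_x=x-k^{-1}[t\mathbf 1-\varphi(t)(\mathbf 1-e_i)],$$
$$J_x=(x,F_x,G_x),\qquad\tilde J_x=(x+\Delta\mathbf 1,\ F_x+\psi(t),\ G_x+\psi'(t)e_i).$$
We verify (4.5.1) for these two families. Let $x,y$ lie on the axes, and put $r=\|x-y\|$.

*Two jets of the first family.* Let $\Psi_*$ be $\Psi(J_x,J_y)$ computed with $q_*=\sqrt{2/k}$ in place of $q$, and put $\Phi=4q_*k^2\Psi_*$. If $x,y$ are on the same axis, then $T=0$. Since $t-\varphi(t)$ is 1-Lipschitz, we get $\Phi\ge kr^2$.

Otherwise write $x=te_i$, $y=-ue_j$, $\alpha=1-\varphi(t)/t$ and $\beta=1-\varphi(u)/u$. Then $k|T|=\frac12|tu||\alpha-\beta|$, and
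$$\Phi=2kr^2-(t+\beta u)^2-(u+\alpha t)^2-(k-2)(\alpha t+\beta u)^2-2\sqrt{2k}\,|tu||\alpha-\beta|.$$
For fixed $t,u$ this is concave in $(\alpha,\beta)\in[0,1]^2$. At $(1,1)$ it is $k(t-u)^2\ge0$, and at $(0,0)$ it is $(2k-1)r^2$. At $(1,0)$ it is at least
$$kt^2+(2k-1)u^2-2(1+\sqrt{2k})|tu|\ge\kappa r^2,$$
because $(1+\sqrt{2k})^2\le2+4k<k(2k-1)$ for $k\ge3$. The corner $(0,1)$ is symmetric. By concavity,
$$\Phi\ge\kappa(1-\alpha\beta)r^2\ge\kappa r^2\varphi(t)/t.$$

In both cases $\Psi_*\ge\kappa r^2\inf_{0<t\le r}\varphi(t)/t$ for $r>0$. In particular $\|G_y-G_x-(y-x)\|\le q_*r$. So replacing $q_*$ by $q$ loses at most $C\eta r^2$ if $\eta\le\frac12$. By the second bound in (4.6.2), this is at most half of the lower bound just found, provided $\eta_0$ is small and $A$ is large. The first bound in (4.6.2) now gives
$$\Psi(J_x,J_y)\ge\kappa\min(r^2,A\Delta r). \tag{4.6.3}$$

*Two jets of the second family.* Apart from the translation, $\tilde J_x$ is obtained from $J_x$ by adding the value and gradient of $\sum_i\psi(x^{(i)})$. That gradient is bounded by $\sqrt k\Delta$ and has Lipschitz constant $\Delta/h$. Note that $\Delta/h\to0$ as $\Delta\to0$, because $s\ge2$. Hence $\Psi$ changes by at most $C\min(\Delta r^2/h,\Delta r)$. By (4.6.3), $\Psi(\tilde J_x,\tilde J_y)\ge0$ if $A$ is large and $\Delta_0$ is small.

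*One jet of each family.* Let $x=te_i$ and $y=ue_j$, where $i=j$ is allowed. We have $\mathbf 1\cdot G_x=(1-k^{-1})\varphi(t)$. So replacing $J_y$ by $\tilde J_y$ changes $T$ by
$$\psi(u)-\tfrac12(1-k^{-1})\Delta[\varphi(t)+\varphi(u)]-\tfrac12\psi'(u)\,e_j\cdot(y-x+\Delta\mathbf 1).$$
This is at most $C\Delta(r+\rho)$ in modulus, since $|\varphi(t)-\varphi(u)|\le\sqrt2\,r$ and $|\psi-(1-k^{-1})\Delta\varphi|\le\Delta\rho$. The change in $S$ is at most $C\Delta(r+\Delta)$. For large $A$, (4.6.3) yields
$$\Psi(J_x,\tilde J_y)\ge\kappa\min(r^2,A\Delta r)-C\Delta r-C\Delta\rho\ge-C'\Delta\rho.$$

Fix $A$ and apply Lemma 4.5 to a space of two points at distance $C'\Delta\rho$, which has the form (4.6.1). The two resulting functions have zero gradient at $0$ and at $\Delta\mathbf 1$ respectively. Their sections are $\frac12(1-k^{-1})t^2$ and $\frac12(1-k^{-1})t^2+\psi(t)$. Thus (2.1) holds if $\Delta_0\le k^{-1/2}$.

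**5. Three theorems.** Let $\Pi$ run through the orthogonal projections onto the planes spanned by two members of $V$, and put
$$q(V)=\min_{\|w\|=1}\max_\Pi\|\Pi w\|.$$

THEOREM 5.1. *Consider the class $\mathcal F(V,q)$.*

(i) *If $q<q(V)$, then $R_n$ is of exact order $n^{-s/(s+1)}$.*

(ii) *If $q>q(V)$, then $R_n$ is of exact order $n^{-1/2}$. Moreover, to every procedure there is a function in the class, whose sections are parabolas depending only on $V$, for which*
$$\limsup n^{1/2}E\delta_n^2>0,\qquad P(\limsup n^{1/4}\delta_n>0)\ge\tfrac14. \tag{5.1.1}$$

REMARK 5.2. For $k=2$ we have $q(V)=1$, so two lines suffice at every condition number. For the coordinate lines $q(V_0)=\sqrt{2/k}$, the minimum being attained at $w=\mathbf 1/\sqrt k$.

For $k\ge3$ no finite family suffices at every condition number. If $w$ is uniform on the sphere, the beta distribution of $\|\Pi w\|^2$ gives $P(\|\Pi w\|\ge q)=(1-q^2)^{(k-2)/2}$. Therefore (ii) applies whenever
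$$\binom{|V|}2<(1-q^2)^{-(k-2)/2}.$$
So for any fixed condition number greater than one, smoothness improves the exponent only if it holds on a number of lines exponential in $k$.

PROOF OF THEOREM 5.1. (i) Choose $q'$ with $q<q'<q(V)$. Take a fine net of the unit circle in each plane, and write each of its points as $v+w$, where $v,w$ are multiples of members of $V$. The nets can be chosen so that $\max|(v+w)\cdot y|\ge q'\|y\|$ for all $y$. Put
$$N(x,c)=\max_{(v,w)}\Big|\sum_jp_j[d_v(x,cu_j)+d_w(x,cu_j)]\Big|.$$
By (3.1.1) and (3.2.1), for small $c$ each sum differs from $(v+w)\cdot(x-\theta)$ by at most $q(1+Cu_1^2)\|x-\theta\|+Cc^s$. For a small fixed $u_1$ this gives (4.2.1) with $p=s$. Lemmas 4.2 and 4.4 (ii) prove (i).

(ii) The upper bound is Corollary 4.3. Let $w$ attain the minimum defining $q(V)$, and put
$$Q(x)=\tfrac12[\|x\|^2-(w\cdot x)^2]. \tag{5.1.2}$$
For $\tau=\sum_{j\ge1}\xi_j4^{-j}$ with $\xi_j\in\{0,1\}$, let $\mathcal J_\tau$ consist of the jets of $Q$ at the points $\tau w+tv$, $t\in\mathbb R$, $v\in V$.

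For any two of these jets $T=0$, since $Q$ is quadratic. Their points differ by $\Delta w+y$, where $\Delta=\tau'-\tau$ and $y$ lies in one of the planes. Thus $|w\cdot y|\le q(V)\|y\|$, and
$$S=q^2\|\Delta w+y\|^2-(\Delta+w\cdot y)^2\ge[q^2-q(V)^2]\|y\|^2-2|\Delta|\,\|y\|-\Delta^2\ge-C\Delta^2.$$

Define $\operatorname{dist}(\tau,\tau')=C_116^{-j}$, where $j$ is the first place at which the digits differ. This is a metric, and (4.5.1) holds if $C_1$ is large. Lemma 4.5 supplies functions $f_\tau\in\mathcal F(V,q)$ with minimum at $\tau w$ and with sections $\frac12[1-(w\cdot v)^2]t^2$.

Given $n$, let $j\ge1$ be least with $C_116^{-j}\le\sigma n^{-1/2}$, so that $4^{-j}\ge\kappa n^{-1/4}$. Let $\pi_n(\tau)$ be the probability of $\{\delta_n\ge4^{-j}/2\}$ under $f_\tau$. By Lemma 4.4 (i), $\pi_n(\tau)+\pi_n(\tau')\ge\frac12$ if $\tau,\tau'$ differ in the $j$th digit only. So for independent fair digits the mean of $\pi_n(\tau)$ is at least $\frac14$. This gives $R_n\ge\kappa n^{-1/2}$.

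By Fatou's lemma applied to $1-\pi_n$, some $\tau$ has $\limsup\pi_n(\tau)\ge\frac14$. Both relations in (5.1.1) follow for this $f_\tau$.

For the coordinate lines we can include the critical value and describe the approach to it.

THEOREM 5.3. *Let $k\ge3$, $0<q_0\le q\le q_1<1$ and $\eta=1-q\sqrt{k/2}$. Put*
$$r_n=\min\{n^{-1/2},\ (\eta^3n)^{-s/(s+1)}\}\ \text{ if }\eta>0,\qquad r_n=n^{-1/2}\ \text{ if }\eta\le0.$$
*Then for the class $\mathcal F(V_0,q)$ and all $n\ge1$,*
$$\kappa r_n\le R_n\le Cr_n, \tag{5.3.1}$$
*with constants depending only on $k,s,L,\sigma,q_0,q_1$. The KW recursion attains the bound $Cn^{-1/2}$. For $\eta>0$, Fabian's recursion attains the bound $C(\eta^3n)^{-s/(s+1)}$, with the sequences (4.1.1) and with $u_1$ proportional to $\sqrt\eta$.*

PROOF. By (2.2), $\|d(x,c)-D(x)\|\le\sqrt k\,c$. So the estimate of $d(X_j,c_j)$ satisfies (4.1.2) with $p=1$, $\gamma=1-q$, $\nu=1/\gamma$ and $c_0=1$. This gives the first upper bound.

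Let $\eta>0$. Take $u_1=\kappa\sqrt\eta$ in Lemma 3.1, with $\kappa$ so small that $\sum|p_l|\le1+\eta/2$. Let $Y_j$ estimate $M_j=\sum_lp_ld(X_j,c_ju_l)$ from $ks$ observations. By (3.1.1) and (3.2.2),
$$\|M_j-(X_j-\theta)\|\le(1+\eta/2)(1-\eta)\|X_j-\theta\|+C\eta c_j^s.$$
Also $E\|Y_j-M_j\|^2\le C\eta^{-1}c_j^{-2}$. Hence (4.1.2) holds with $p=s$, $\gamma=\eta/2$, $\nu=2\eta^{-3}$, $c_0=1$ and a constant $B$ independent of $\eta$. This gives the second upper bound.

For the lower bound, suppose first that $0\le\eta\le\eta_0$. Apply Lemma 4.6 with $\Delta^2=\kappa r_n$. If $\kappa$ is small, (4.6.1) is at most $\sigma n^{-1/2}$, and Lemma 4.4 (i) gives the assertion. For $\eta<0$ the class contains the one with $\eta=0$. For $\eta>\eta_0$, apply Lemma 4.4 (ii) to $\mathcal F(V_0,q_0)$.

REMARK 5.4. (a) Let $k\ge3$, and suppose in addition that the coordinate sections are even on $[-1,1]$. For $\eta>0$, use the KW recursion with $c_j=1$, $\gamma=\eta$ and $\nu=1/\eta$. Since $d(\theta,1)=0$, (4.1.3) holds without its last term. Hence $(j+\nu)^2b_{j+1}\le(j-1+\nu)^2b_j+C$, and $E\delta_n^2=O(n^{-1})$. For $\eta<0$ the examples of Theorem 5.1 (ii) have even sections. Thus evenness along the axes gives the Robbins-Monro speed below the critical value, and no improvement in the exponent above it.

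(b) The fixed functions in (5.1.1) cannot in general have a Hessian continuous at $\theta$. Let $f\in\mathcal F(V_0,q)$, for any $q<1$, have a Hessian $H$ near $\theta$ which is continuous at $\theta$. As $c\to0$, uniformly in $x$,
$$d(x,c)-d(\theta,c)-D(x)=o(1)\|x-\theta\|.$$
For $\|x-\theta\|\ge\sqrt c$ this follows from $\|d-D\|\le\sqrt k\,c$. For the other $x$, both $d(x,c)-d(\theta,c)$ and $D(x)$ equal $H(\theta)(x-\theta)+o(1)\|x-\theta\|$. So for any fixed design in Lemma 3.1, (4.1.2) holds from some step on, with $p=s$, $\gamma=(1-q)/2$ and $\nu=1/\gamma$. The proof of Lemma 4.1 gives $E\delta_n^2=O(n^{-s/(s+1)})$, with a constant depending on $f$.

Without convexity the transition occurs earlier, and already in the plane.

THEOREM 5.5. *For the class $\mathcal G(K_0,K_1)$, $R_n$ is of exact order $n^{-s/(s+1)}$ if $K_1/K_0<\sqrt{k/(k-1)}$, and then Fabian's recursion with a suitable design attains this order. If $K_1/K_0>\sqrt{k/(k-1)}$, then $R_n$ is of exact order $n^{-1/2}$.*

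PROOF. In the first case, after scaling, (2.4) holds with $q\sqrt k<1$. Take $Y_j$ as for Fabian's recursion in the preceding proof, with $u_1$ and $c_0$ small and fixed. Lemmas 3.1 and 3.3 give (4.1.2) with $p=s$, some $\gamma>0$ and $\nu=1/\gamma$. Lemmas 4.1 and 4.4 (ii) prove the first assertion.

In the second case the upper bound is Corollary 4.3. For the lower bound, scale so that $K_0<1-k^{-1}<K_1^2$. Let $w=\mathbf 1/\sqrt k$ and $y=(w\cdot x)^2/\|x\|^2$. Choose a smooth function $\zeta$ with $0\le\zeta'\le1$, such that $\zeta(y)=y$ for $|y-k^{-1}|\le\epsilon$ and $\zeta'(y)=0$ for $|y-k^{-1}|\ge2\epsilon$. Put
$$F(x)=\tfrac12\|x\|^2[1-\zeta(y)],\qquad F(0)=0.$$
The radial component of $\nabla F$ is $\|x\|(1-\zeta)$, and its tangential component has length $\|x\|\zeta'\sqrt{y(1-y)}$. Consequently
$$x\cdot\nabla F\ge(1-k^{-1}-2\epsilon)\|x\|^2,\qquad\|\nabla F\|^2\le(1-k^{-1}+C\epsilon)\|x\|^2.$$
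Fix $\epsilon$ so small that $F$ satisfies (2.3), for $\theta=0$, with strictly better constants. By homogeneity $\nabla F$ is Lipschitz. On the cone $|y-k^{-1}|\le\epsilon$, which surrounds the axes, $F$ equals the function $Q$ of (5.1.2).

Let $A\ge2$. Take a smooth $\lambda$ with values in $[0,1]$, equal to $1$ for $\|x\|\le A$ and to $0$ for $\|x\|\ge2A$, with $\|\nabla\lambda\|\le2/A$. Put
$$F_1(x)=F(x)+\lambda(x)[F(x-w)-F(x)].$$
For $\|x\|\le A$ we have $F_1(x)=F(x-w)$. Elsewhere $\|\nabla F_1(x)-\nabla F(x-w)\|\le C$, with $C$ independent of $A$. So for large $A$, $F_1$ satisfies (2.3) with $\theta=w$.

For large $A$, also, the points $x=w+te_i$ with $\|x\|\ge A$ lie in the cone. There $F(x)=Q(x)=Q(x-w)=F(x-w)$. Hence the sections of $F_1$, like those of $F$, are $\frac12(1-k^{-1})t^2$.

Finally, $F_1-F$ is bounded. For $0<\Delta\le1$ the functions $F(x)$ and $\Delta^2F_1(x/\Delta)$ therefore belong to the class, have minima at distance $\Delta$, and differ by at most $C\Delta^2$. Lemma 4.4 (i), with $\Delta=\kappa n^{-1/4}$, completes the proof.
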